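# The Robust Capacity of Naive Bayes Classifiers and Generative Forests: How Much Noise Can Look Robust?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness quantification trusts a prediction if it survives perturbations of the local models of the classifier. We ask how many arbitrarily labelled instances can be fitted with such robust predictions, and call this number the robust capacity. For two-class naive Bayes classifiers with any number of features and feature values, we determine it up to universal constants for a general class of small local perturbations. At radius $\delta$, it has order $\delta^{-2}$ for epsilon-contamination and equals $W(1/e)/(4\delta^2)+O(1/\delta)$ for total variation balls, where $W$ is the Lambert function. For chi-squared balls it is infinite, but it drops to order $\delta^{-3/2}\log(1+\sqrt{\delta/\tau})$ if all feature probabilities are at least $\tau$. For generative forests with perturbed weights, it is infinite in all three cases. The capacity determines the worst-case rate at which robust and correct training predictions rule out robust errors on new data.

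**Keywords:** robustness quantification, naive Bayes classifier, generative forests, imprecise probabilities, VC dimension

## 1. Introduction

Suppose that a colleague hands you a classifier and some good news. Its diagnosis is correct for each of the thousand patients it was trained on, and stays correct however you shift its probability tables by a few percent. The next morning, you learn that the diagnoses in the training file had been shuffled by accident. Should the good news have been impossible? Or can a model be robustly right about pure noise?

Robustness Quantification (RQ) judges a prediction by how far the model can be perturbed before that prediction changes. It grew out of credal classification (Zaffalon, 2002) and sensitivity analysis (De Bock et al., 2014), and has been developed for Generative Forests (GeFs) (Correia et al., 2020) and the Naive Bayes Classifier (NBC) (Detavernier and De Bock, 2025). Detavernier and De Bock (2026) extend it to general local perturbations of both models. In their experiments, $\varepsilon$-contamination, Total Variation (TV) balls and $\chi^2$-divergence balls perform similarly.

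We study the largest number of instances on which *every* labelling can be predicted robustly. Our main result is a formula for this *robust capacity* of the NBC in terms of the lower and upper probabilities of the perturbation. The number of features is unrestricted, and yet the capacity is finite whenever the perturbation can move mass to an outcome of probability zero. This separates $\varepsilon$-contamination and TV balls from $\chi^2$ balls. For TV balls we also find the exact leading constant. GeFs have no such finite bound.

The robust capacity is the VC dimension of a partial concept class in the sense of Alon et al. (2021). To our knowledge, it has not been studied for RQ or for credal classifiers. Without perturbation, the VC dimension of the NBC grows with the number of features (Nakamura et al., 2005). The closest results are the dimension-free bounds for half-spaces and balls with a margin (Gurvits, 2001; Ivanov et al., 2026), from which we borrow the idea of averaging over balanced labellings. They require bounded norms and a fixed margin, whereas log-probabilities are unbounded and the margin imposed by RQ depends on the model and the instance. The use of robustness to internal perturbations as a margin also appears in the work of Wei and Ma (2020) on neural networks.

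## 2. Robustness: Setting and Notation

We consider two classes $c\in\{-1,+1\}$ and feature vectors $\boldsymbol f=(f_1,\dots,f_N)$, where each feature has finitely many possible values, and at least two. An NBC $p$ consists of a class distribution $p_C$ and local models $p_{F_i|c}$. We fix a *smoothing level* $\tau\ge0$ and only allow NBCs for which all probabilities $p_{F_i|c}(f_i)$ are at least $\tau$. Taking $\tau=0$ allows all NBCs.

**Definition 1.** A *perturbation rule* assigns to every mass function $q$ on at least two outcomes a compact set of mass functions that contains $q$. We require a continuous concave function $u:[0,1]\to[0,1]$ such that an outcome of probability $x$ has upper probability $u(x)$ and lower probability $\ell(x):=1-u(1-x)$.

The three perturbations mentioned above are of this form; see Table 1. So are $\varphi$-divergence balls in general: merging the other outcomes reduces the optimization to two outcomes, and joint convexity of the divergence makes $u$ concave.

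We apply the rule to every local model. By the criterion of Detavernier and De Bock (2026), the class $c$ is then predicted *robustly* for $\boldsymbol f$ if and only if
$$
\ell\big(p_C(c)\big)\prod_{i=1}^N\ell\big(p_{F_i|c}(f_i)\big)>u\big(p_C(-c)\big)\prod_{i=1}^N u\big(p_{F_i|-c}(f_i)\big).\tag{1}
$$

We measure the size of a rule by
$$
\omega(x):=u(x)-\ell(x),\qquad \omega_*:=\omega(1/2),\qquad \rho(x):=\log\frac{u(x)}{\ell(x)}\in[0,\infty],
$$
where $\rho$ is defined wherever $u>0$. The functions $u$, $\ell$ and $\ell(x)/x$ are non-decreasing and $u(x)/x$ is non-increasing, so $\rho$ is non-increasing. The width $\omega$ is concave and symmetric about $1/2$, so its maximum is $\omega_*$. Since $\omega\le\rho\le\omega/\ell$, it follows that
$$
\rho(x)\ge\omega_*\min\{1,2(1-x)\},\qquad\text{and}\qquad \rho(x)\le\frac{\omega_*}{x-\omega_*}\ \text{ if }x>\omega_*.\tag{2}
$$
Logarithms are natural, $0\cdot\infty=0$, and $\asymp$ denotes equality up to universal constant factors.

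## 3. Robust Capacity

**Definition 2.** Feature vectors $\boldsymbol f^1,\dots,\boldsymbol f^m$ are *robustly shattered* if, for every labelling $c_1,\dots,c_m$, some model robustly predicts $c_j$ for $\boldsymbol f^j$ for all $j$. The *robust capacity* is the supremum of such $m$ over all feature spaces. For the NBC, we denote it by $d$.

To see what $d$ says about trustworthiness, draw $T$ training instances independently from an arbitrary distribution, which need not satisfy the naive Bayes assumption. Let $\mathrm{miss}_T(p)$ be the fraction of them for which the prediction of $p$ is wrong or not robust. Let $\mathrm{err}(p)$ be the probability that the prediction for a new instance is robust and wrong. The quantity
$$
\Delta_T:=\sup_p\big[\mathrm{err}(p)-\mathrm{miss}_T(p)\big]
$$
measures how misleading the training set can be, however the NBC is trained.

We use a theorem of Zou (2026), which builds on Alon et al. (2026). Suppose that $\mathcal H\subseteq\{-1,+1,\star\}^T$ realizes all $\pm1$ patterns on no set of more than $d$ coordinates. Then, for independent uniform signs $\sigma_t$ and a universal constant $K$,
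$$
E\max_{h\in\mathcal H}\#\{t:h_t=\sigma_t\}\le T/2+K\sqrt{dT}.\tag{3}
$$
The next result follows from this by standard arguments. Our capacity bounds do not depend on it.

**Theorem 3.** If $1\le d\le\infty$, then the supremum of $E\Delta_T$ over all feature spaces and data distributions is $\asymp\min\{1,\sqrt{d/T}\}$. Moreover, with probability at least $1-\alpha$, all NBCs $p$ satisfy
$$
\mathrm{err}(p)\le \mathrm{miss}_T(p)+2K\sqrt{d/T}+\sqrt{\log(1/\alpha)/(2T)}.
$$

*Proof.* For an instance $X=(c,\boldsymbol f)$, let $z_p(X)$ be $+1$ if the prediction is robust and correct, $-1$ if it is robust and wrong, and $\star$ otherwise. Instances on which the $z_p$ realize all sign patterns have distinct, robustly shattered feature vectors, so there are at most $d$ of them. If $X'_t$ are independent copies of the training instances $X_t$, Jensen's inequality gives
$$
T\,E\Delta_T\le E\sup_p\sum_t\big(\mathbb I[z_p(X_t)=1]+\mathbb I[z_p(X_t')=-1]-1\big).
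$$
Exchanging $X_t$ and $X'_t$ whenever $\sigma_t=-1$ preserves their distribution and turns the summand into $\mathbb I[z_p(X_t)=\sigma_t]+\mathbb I[z_p(X_t')=-\sigma_t]-1$. Applying (3) twice yields $E\Delta_T\le2K\sqrt{d/T}$. One training instance changes $\Delta_T$ by at most $1/T$, so McDiarmid's inequality gives the second claim. Also, $\Delta_T\le1$.

For the lower bound, draw $\boldsymbol f$ uniformly from $k=\min\{d,T\}$ robustly shattered vectors, and let the class be an independent fair coin. Let $D_j$ be the difference between the two class counts at the $j$-th vector. An NBC that robustly predicts the majority labels has $\mathrm{err}=1/2$ and $\mathrm{miss}_T=1/2-\sum_j|D_j|/(2T)$. We have $ED_j^2=T/k$ and $ED_j^4\le4(T/k)^2$, and Hölder's inequality gives
$$
E|D_j|\ge(ED_j^2)^{3/2}(ED_j^4)^{-1/2}.\tag{4}
$$
Hence $E\Delta_T\ge\frac14\sqrt{k/T}$. ∎

Robustness on the training set therefore gives a guarantee of this kind, uniformly in the number of features, exactly when $d$ is finite.

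## 4. Naive Bayes Classifier

We first reduce the problem to a single feature. Define the *score* of an instance $(c,\boldsymbol f)$ as
$$
\sum_{i=1}^N\log\frac{\ell(p_{F_i|c}(f_i))}{u(p_{F_i|-c}(f_i))}.
$$
Given $m$ labelled instances and one feature, let $a_v$ and $b_v$ count the instances with feature value $v$ and label $+1$ and $-1$, respectively. With $v$ ranging over the values that occur, let
$$
G:=\sup\Big\{\sum_v\big[a_v\log\ell(x_v)-b_v\log u(x_v)\big]:x_v\ge\tau,\ \sum_vx_v\le1\Big\}.
$$
A labelling is *balanced* if it uses both labels equally often.

**Lemma 4.** Assume that $u(\tau)>0$ and $\ell(1/2)>0$.

1. If there are $m$ feature vectors such that every labelling admits local models that make all $m$ scores positive, then $d\ge m$.
2. If $m$ is even, and every feature on $m$ instances has $EG\le0$ under a uniformly random balanced labelling, then $d<m$.

*Proof.* For the first claim, take $p_C$ uniform and repeat every feature $R$ times. Condition (1) then says that $R$ times the score exceeds $\rho(1/2)$, which holds for all labellings if $R$ is large.

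For the second, suppose that $m$ vectors are robustly shattered. For a balanced labelling $\boldsymbol c$, sum the logarithm of the ratio of the two sides of (1) over the instances. The result is positive. The class distribution contributes $-\frac m2[\rho(p_C(1))+\rho(p_C(-1))]\le0$, and feature $i$ contributes at most $G_i(\boldsymbol c)+G_i(-\boldsymbol c)$. Taking expectations gives $\sum_iEG_i>0$, a contradiction. ∎

To state our main result, let
$$
L(x,y):=\max\Big\{0,\log\frac{\ell(x)}{u(y)}\Big\},\qquad
\Gamma(x,y):=L(x,y)+\frac{L(x,y)^2}{\rho(y)},\qquad
\Lambda:=\sup_{\tau\le y<x\le1/4}\frac{\Gamma(x,y)}x,
$$
with $\Gamma=0$ whenever $L=0$. Informally, $\Gamma$ is the score that a feature value can extract from random labels if it has probability $x$ in one class and $y$ in the other. So $\Lambda$ is the best gain per unit of probability mass. The other instances each lose a score of about $\omega_*$ on that feature.

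**Theorem 5.** Consider any perturbation rule and smoothing level with $0<\omega_*\le1/100$, $\tau\le1/100$ and $u(\tau)>0$. Then $\Lambda$ is finite and
$$
d\asymp\Lambda/\omega_*.
$$

*Proof.* Finiteness is part of Lemma 10 in Appendix A.

*Lower bound.* Fix $\tau\le y<x\le1/4$ with $L:=L(x,y)>0$, and let $k=\lfloor1/(4x)\rfloor\ge1/(8x)$. Let $n$ be odd and $m\ge kn$; we choose both below. Create one feature for every sequence of $k$ disjoint blocks of $n$ instances and every $\sigma\in\{-1,1\}^m$. Instance $j$ has value $(t,\sigma_j)$ if it lies in block $t$, and value $0$ if it lies in no block.

Given a labelling, let $e_t$ be the majority of the signs $c_j\sigma_j$ in block $t$. Under class $c$, give the value $(t,s)$ probability $x$ if $cs=e_t$ and $y$ otherwise. The value $0$ receives the remaining mass, which is at least $1/2$.

Fix an instance $j$ and choose a feature uniformly at random. If $j$ lies in no block, the feature contributes at least $-\rho(1/2)\ge-3\omega_*$ to its score. With probability $kn/m$, it lies in a block. The contribution is then $L$ if $c_j\sigma_j$ agrees with the majority, and $-L-\rho(x)-\rho(y)$ otherwise. Agreement has probability $(1+\eta)/2$, where $n\eta$ is the mean absolute value of a sum of $n$ random signs. By (4), $n\eta\ge\sqrt n/2$. The mean contribution is thus at least
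$$
\frac{k\gamma-3\omega_*(m-kn)}m,\qquad\text{where }\gamma=\begin{cases}L&\text{if }n=1,\\ \frac12\sqrt n\,L-n\rho(y)&\text{if }n>1.\end{cases}
$$

If $L\le8\rho(y)$, take $n=1$, so that $\gamma\ge\Gamma(x,y)/9$. Otherwise $z:=L/(4\rho(y))>2$, and we can take an odd $n\in[z^2/4,z^2]$. Then
$$
\gamma=\rho(y)(2z\sqrt n-n)\ge\tfrac34z^2\rho(y)\ge\Gamma(x,y)/24.
$$
In both cases, all scores are positive for $m=kn+\lceil k\gamma/(3\omega_*)\rceil-1$, which is at least $\Gamma(x,y)/(576\,x\,\omega_*)$. Lemma 4 yields $d\ge\Lambda/(576\,\omega_*)$.

*Upper bound.* We charge a price $\lambda>0$ per unit of mass. This gives $G\le\lambda+\sum_vg(a_v,b_v)$, where
$$
g(a,b):=\sup_{x\in[\tau,1]}\big[a\log\ell(x)-b\log u(x)-\lambda x\big].\tag{5}
$$
Lemma 11 in Appendix A provides a price $\lambda$ and an even $m\le8\cdot10^9\Lambda/\omega_*$ such that a value shared by $n$ instances has $Eg\le-\lambda n/m$. Summing over the values gives $EG\le0$, so $d<m$ by Lemma 4. ∎

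We made no attempt to optimize these constants. The theorem also decides finiteness for perturbations that are not small.

**Corollary 6.** Let $\tau=0$ and $\ell(1/2)>0$. Then $d$ is finite if and only if $u(0)>0$.

*Proof.* If $u(0)>0$, let $\delta=\min\{u(0),1/100\}$. Concavity gives $u(x)\ge(1-\delta)x+\delta$, and hence $\ell(x)\le(1-\delta)x$. Every robust prediction is therefore also robust for $\varepsilon$-contamination with radius $\delta$, whose capacity is finite by Theorem 5.

If $u(0)=0$, take the $m$ unit vectors of $\{0,1\}^m$ with any labels $c_j$. Let $p_C$ and each $p_{F_j|c_j}$ be uniform, and let $p_{F_j|-c_j}(1)=0$. For the $j$-th unit vector and $c=c_j$, the left side of (1) is positive and the right side is zero. ∎

If $\ell(1/2)=0$, no two distinct vectors can robustly receive the same class, so $d\le1$. For a $\varphi$-divergence ball of positive radius, $u(0)>0$ means that $\lim_{t\to\infty}\varphi(t)/t<\infty$. Bayraksan and Love (2015) call this the ability to "pop" scenarios.

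Nothing similar holds if we ask for high posterior probability instead of robustness, even with smoothing. Take the unit vectors again, with $p_C$ uniform, and give each feature the values $0,1,2$. Let these have probabilities $(\frac14,\frac12,\frac14)$ under $c_j$ and $(\frac14,\frac14,\frac12)$ under $-c_j$. With $R$ copies of every feature, all labels are fitted with posterior odds $2^R$.

## 5. Generative Forests

A GeF is a uniform mixture of binary trees whose internal nodes carry weights and whose leaves carry factorized distributions. Detavernier and De Bock (2026) perturb the weights inside the trees and keep the leaves fixed. This places no limit on memorization.

**Proposition 7.** If the weights are perturbed by a rule with $\ell(1/2)>0$, then GeFs with any given number of trees robustly shatter all of $\{0,1\}^N$. Their robust capacity is therefore infinite.

*Proof.* Let every tree split on all $N$ features, with weights $(1/2,1/2)$. Let the leaf that belongs to $\boldsymbol f$ put all of its feature mass on $\boldsymbol f$ and favour the required label $c$. No other leaf gives mass to $\boldsymbol f$, and this leaf keeps weight at least $\ell(1/2)^N>0$ in every perturbed tree. So every perturbed distribution $p'$ has $p'(c,\boldsymbol f)>p'(-c,\boldsymbol f)$. ∎

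For $\varepsilon$-contamination, a GeF can thus reproduce any labelling robustly at every radius $\delta<1$.

## 6. Local Perturbations

We now evaluate Theorem 5 for the three perturbations of Detavernier and De Bock (2026). For comparison, we add the reversed $\chi^2$ ball $\{q':\sum(q'-q)^2/q'\le\delta\}$, which has $q'$ instead of $q$ in the denominator.

**Table 1.** Upper probabilities and robust capacity of the NBC.

| Rule | $u(x)$ | Order of $d$ |
|---|---|---|
| $\varepsilon$ | $(1-\delta)x+\delta$ | $\delta^{-2}$ |
| TV | $\min\{1,x+\delta\}$ | $\delta^{-2}$ |
| $\chi^2$ | $\min\{1,x+\sqrt{\delta x(1-x)}\}$ | $\delta^{-3/2}\log(1+\sqrt{\delta/\tau})$, infinite if $\tau=0$ |
| reversed $\chi^2$ | largest root $z$ of $(z-x)^2=\delta z(1-z)$ | $\delta^{-1}(\delta+\tau)^{-1/2}$ |

**Theorem 8.** The orders in Table 1 hold, with universal constants, for all $0<\delta\le10^{-4}$ and $0\le\tau\le1/100$.

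*Proof.* By Theorem 5 and Lemma 10,
$$
d\asymp\frac1{\omega(\tau)\,\omega_*}\qquad\text{whenever }\ \ell(8u(\tau))\ge4u(\tau)>0.\tag{6}
$$
For $\varepsilon$-contamination and TV balls, $\ell(x)\ge x-\delta$ and $u(\tau)\ge\delta$. So (6) applies, with $\omega(\tau)\asymp\omega_*\asymp\delta$.

Both $\chi^2$ rules have $\omega_*\asymp\sqrt\delta$ and $\ell(x)\ge x-\sqrt{\delta x}$, so (6) applies if $u(\tau)\ge\delta/2$. This always holds for the reversed rule, where $\omega(\tau)=\sqrt{\delta^2+4\delta\tau(1-\tau)}/(1+\delta)$. It also holds for the $\chi^2$ rule if $\tau\ge\delta$, where $\omega(\tau)\asymp\sqrt{\delta\tau}$. Both agree with the table.

The $\chi^2$ rule with $\tau=0$ is covered by Corollary 6, so let $0<\tau<\delta$. Then $\sqrt{\delta\tau}/2\le u(\tau)\le2\sqrt{\delta\tau}$. Taking $x=16\delta$ and $y=\tau$ gives $\Lambda\ge\log(6\sqrt{\delta/\tau})/(16\delta)$. Conversely, $\ell$ vanishes on $[0,\delta/2]$, so
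$$
\frac{L(x,y)}x\le\sup_{x\ge\delta/2}\frac1x\log\frac{2x}{\sqrt{\delta\tau}}\le\frac2\delta\big(1+\log\sqrt{\delta/\tau}\big).
$$
If $y\le\delta/2$, then $\rho(y)=\infty$ and $\Gamma=L$. If $\delta/2<y\le1/4$, Lemma 10 gives $\Gamma/x\le1/\omega(y)\le2/\delta$. Hence $\Lambda\asymp\delta^{-1}\log(1+\sqrt{\delta/\tau})$. ∎

The radius $\delta$ means different things for different rules, so it is fairer to compare them at equal width $\omega_*$. By Lemma 10, every rule in Theorem 5 has a capacity of order at least $\omega_*^{-2}$. Both $\varepsilon$-contamination and TV balls attain this minimum. Without smoothing, the reversed $\chi^2$ rule has order $\omega_*^{-3}$.

For TV balls we can be more precise. Let $\kappa_0:=W(1/e)=0.2784\ldots$ be the solution of $\log\kappa+\kappa+1=0$.

**Theorem 9.** For TV balls and $\tau=0$, as $\delta\to0$,
$$
d=\frac{\kappa_0}{4\delta^2}+O(1/\delta).
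$$

*Proof.* The upper bound is proved in Appendix B. For the lower bound, let $\xi=(1+1/\kappa_0)/2$ and $\gamma=4\xi\kappa_0$. Since $\xi>2$, the function $\psi(z)=\log(\xi/z-1)$ is convex on $(0,1]$. It has $\psi(1/2)=\gamma/2$ and $\psi'(1/2)=-\gamma$, so $\psi(z)\ge\gamma(1-z)$.

Let $k=\lfloor(1-4\delta)/(2\xi\delta)\rfloor$ and $m\ge\delta^{-2}/20$. Create one feature for every set $A$ of $k$ instances. Each member of $A$ has a value of its own, all other instances have value $0$, and there is one unused value.

Given a labelling, let $\pi_c$ be the fraction of instances with label $c$, and let $\theta_c=\frac{k\gamma}{4m}(\pi_c-\frac12)$. Then $\theta_{-c}=-\theta_c$ and $|\theta_c|\le5\kappa_0\delta<2\delta$. Under class $c$, give probability $\frac12+\theta_c$ to the value $0$, and $\xi k\delta/k_c$ to the value of each of the $k_c$ members of $A$ with label $c$. The remainder goes to the unused value. It is non-negative because $\xi k\delta\le\frac12-2\delta$.

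Fix an instance $j$ with label $c$ and choose $A$ uniformly. With probability $k/m=O(\delta)$ we have $j\in A$. The feature then contributes $\psi(k_c/k)$ to the score, which has conditional mean at least $\gamma(1-\pi_c-1/k)$. Otherwise it contributes
$$
\log\frac{1/2+\theta_c-\delta}{1/2-\theta_c+\delta}=4(\theta_c-\delta)+O(\delta^3).
$$
The mean contribution is therefore at least
$$
\frac{k\gamma}m(1-\pi_c)+4\theta_c-4\delta-O(\delta^2)=\frac{k\gamma}{2m}-4\delta-O(\delta^2)=\frac{\kappa_0}{m\delta}-4\delta-O(\delta^2),
$$
uniformly in the labelling. This is positive for some $m=\kappa_0/(4\delta^2)-O(1/\delta)$, and Lemma 4 applies. ∎

## 7. Conclusion and Future Work

Perturbations that behave alike on benchmarks can differ completely in what they allow a model to memorize. For $\varepsilon$-contamination and TV balls, an NBC can robustly fit arbitrary labels on only about $\delta^{-2}$ instances, however many features it has. Its rate of robust errors then exceeds $\mathrm{miss}_T$ by at most order $1/(\delta\sqrt T)$ in expectation, and this cannot be improved for $T\ge\delta^{-2}$. For $\chi^2$ balls, a guarantee of this kind requires smoothing. Perturbing the weights of a GeF does not limit its capacity at all.

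These are worst-case results about what a model can represent, and a particular estimator may memorize far less. We have not determined the leading constant for $\varepsilon$-contamination or treated more than two classes. It would also be useful to know whether perturbing the leaves of a GeF of bounded size gives a capacity that is independent of the number of features.

## Appendix A. Bounding the Gain of One Feature Value

We work under the assumptions of Theorem 5 and let $\bar\Lambda:=250\Lambda$.

**Lemma 10.**

1. For $\tau\le y<x\le1/4$, we have $\Gamma(x,y)/x\le1/\omega(y)$. Hence $\Lambda\le1/\omega(\tau)<\infty$.
2. If $\ell(8u(\tau))\ge4u(\tau)$, then $\Lambda\ge1/(8\omega(\tau))$.
3. We have $\Lambda\ge1/(4\omega_*)$, and $\Gamma(x,y)\le\bar\Lambda x$ for all $x,y\in[\tau,1]$.

*Proof.* (1) If $L>0$, then $x\ge u(y)e^L$. Since $u(y)\ge\omega(y)$ and $\rho(y)\ge\omega(y)/u(y)$, we get $\Gamma/x\le(L+L^2)e^{-L}/\omega(y)\le1/\omega(y)$. Also $\omega(\tau)>0$, because $\omega(0)=u(0)$ and $\omega(\tau)\ge2\tau\omega_*$.

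(2) Take $y=\tau$ and $x=8u(\tau)\le8(\tau+\omega_*)\le1/4$. Then $L\ge1$, so $\Gamma\ge1+\ell(\tau)/\omega(\tau)=u(\tau)/\omega(\tau)$.

(3) We have $\ell(1/4)\ge0.24$ and $u(1/20)\le0.06$, so $L(1/4,1/20)\ge\log4$. By (2), $\rho(1/20)\le25\omega_*$. Hence $\Lambda\ge4(\log4)^2/(25\omega_*)\ge1/(4\omega_*)$.

The last claim is clear for $x\le1/4$, because $L>0$ implies $y<x$. Let $x>1/4$. If $y\le1/20$, then $L(x,y)\le L(1/4,y)+\log(1/0.24)\le3L(1/4,y)$, so $\Gamma(x,y)\le9\Lambda/4$. If $y>1/20$, then $L\le\log(1/y)\le\min\{3,4(1-y)\}$, and (2) gives $\Gamma\le3+12/\omega_*\le52\Lambda$. Both bounds are below $\bar\Lambda x$. ∎

Consider a value that is shared by $n$ of the $m$ instances, with label counts $(a,b)$ under a uniformly random balanced labelling. In both appendices, we write
$$
\mu:=n/m,\qquad S:=|a-b|,\qquad\beta:=\min\{a,b\}=(n-S)/2.
$$
The pairs $(a,b)$ and $(b,a)$ have the same distribution, and $ES^2=n(m-n)/(m-1)\le n$.

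**Lemma 11.** Let $\lambda=10^6\bar\Lambda$, and let $m$ be even with $16\lambda\le m\omega_*\le32\lambda$. Then the function (5) satisfies $Eg(a,b)\le-\lambda\mu$ for all $1\le n\le m$.

*Proof.* Let $\Phi=g(a,b)+g(b,a)$. We need $E\Phi\le-2\lambda\mu$, for which $E\Phi\le-n\omega_*/8$ suffices. Rearranging gives
$$
\Phi=\sup_{x,y\in[\tau,1]}\Big[S\log\frac{\ell(x)}{u(y)}-\beta\rho(x)-\beta\rho(y)-\lambda x-\lambda y\Big].
$$
We will use that
$$
S\,L(x,y)-\frac\beta2\rho(y)\le\frac{2S^2}n\Gamma(x,y)\le\frac{2S^2}n\bar\Lambda x.\tag{7}
$$
The first inequality is immediate if $S\ge n/2$ or $L=0$. Otherwise $\beta>n/4$, and the left side is at most $S^2L^2/(2\beta\rho(y))$ by the AM–GM inequality. The second is Lemma 10.

*Case 1: $n=1$.* For $x\le1/2$, the inequality $\ell(x)\le\ell(2x)/2$ gives $\log(\ell(x)/u(y))\le2\bar\Lambda x-\log2$. For $x>1/2$, we have $L(x,y)-\lambda x\le(\bar\Lambda-\lambda)/2$. So $\Phi\le-\log2\le-\omega_*/8$.

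*Case 2: $n\ge2$ and $\mu\le10^{-5}$.* By (2), $n\rho(1/25)\le34n\omega_*\le\lambda/25$. So there is a least $x_0\in[\tau,1/25]$ with $n\rho(x_0)\le\lambda x_0$. Let $B=\lambda x_0$, so that $B\ge n\rho(x_0)\ge n\omega_*$.

We claim that $B^2\ge8n$. If $\rho(x_0)\ge2$, this follows from $B\ge2n$. Otherwise $L(25x_0,x_0)\ge\log25-2\ge1$. Then $1/\rho(x_0)\le\Gamma(25x_0,x_0)\le25\bar\Lambda x_0$, and $B^2\ge n\rho(x_0)\lambda x_0\ge10^6n/25$.

For $x=tx_0$ with $t\ge1$, we have $\ell(x)\le t\,u(x_0)$. Using $t\ge1+\frac12\log^2t$,
$$
S\log\frac{\ell(x)}{u(y)}-\lambda x\le S\,L(x_0,y)+S\rho(x_0)+S\log t-Bt\le S\,L(x_0,y)-\frac{2\beta B}n+\frac{S^2}{2B}.
$$
For $\tau\le x<x_0$, we have $L(x,y)\le L(x_0,y)$. Also $\rho(x)\ge B/n$, by the minimality of $x_0$ and the monotonicity of $\rho$. Combining both ranges with (7) at $x_0$,
$$
\Phi\le\frac{2S^2}n\,10^{-6}B-\frac{\beta B}n+\frac{S^2}{2B}.
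$$
Since $(n-1)\beta\ge ab=(n^2-S^2)/4$, we have $E\beta\ge n/4$. Hence
$$
E\Phi\le B\big(2\cdot10^{-6}-\tfrac14+\tfrac1{16}\big)\le-B/8\le-n\omega_*/8.
$$

*Case 3: $\mu>10^{-5}$.* By (2), $\frac\beta2\rho(x)+\lambda x\ge\min\{\beta\omega_*/2,\lambda\}$ for all $x$. Together with (7), this gives
$$
\Phi/2\le\bar\Lambda S^2/n-\min\{\beta\omega_*/2,\lambda\}.
$$
Let $\nu=ES^2/n\le2(1-\mu)$. With probability at least $1-4\nu/n$ we have $S\le n/2$, and the minimum is then at least $\lambda\min\{2\mu,1\}$. Since $8\lambda/m\le\omega_*/2\le\bar\Lambda$,
$$
E\Phi/2\le\nu\bar\Lambda-\lambda\min\{2\mu,1\}+\frac{8\lambda\nu}m\le-\lambda\mu-(1-\mu)(\lambda\mu-4\bar\Lambda).
$$
This is at most $-\lambda\mu$, because $\lambda\mu\ge10\bar\Lambda$. ∎

## Appendix B. The Exact Constant for Total Variation

*Proof of the upper bound in Theorem 9.* Let $\delta$ be small and let $m\asymp\delta^{-2}$ be even. Put $\kappa=\kappa_0+m^{-1/2}\in[0.278,0.28]$. Let $\tilde G$ be defined like $G$, but with $x+\delta$ in place of $u(x)=\min\{1,x+\delta\}$. Substituting $x_v=\delta s_v$ and using $\sum_va_v=\sum_vb_v$, we get
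$$
\tilde G\le\frac\kappa\delta+\sum_v\tilde g(a_v,b_v),\qquad\tilde g(a,b):=\sup_{s\ge0}\big[a\log\max\{0,s-1\}-b\log(s+1)-\kappa s\big].
$$

*Step 1: values of a single instance.* For $n=1$,
$$
E\tilde g=-\tfrac12(\log\kappa+\kappa+1)\le-2m^{-1/2}\le-2\sqrt{\kappa/m}.
$$

*Step 2: shared values.* Let $n\ge2$ and $n'=2\beta+S\log2\ge n\log2$. For $s\ge1$, we have $\log(1-1/s)-\log(1+1/s)\le-2/s$. Moreover, each of $\log(1-1/s)$ and $-\log(1+1/s)$ is at most $-(\log2)/s$. Writing $s=e^t\sqrt{n'/\kappa}$, the objective in $\tilde g$ is therefore at most
$$
(a-b)\log s-\frac{n'}s-\kappa s=\frac{a-b}2\log\frac{n'}\kappa+(a-b)t-2\sqrt{\kappa n'}\cosh t.
$$
The first term on the right has mean zero by symmetry, and $\cosh t\ge1+t^2/2$. The restriction to $s\ge1$ only matters if $a=0$. That event has probability at most $2^{-n}$, and the restriction then loses $n\log2+\kappa$. Hence
$$
E\tilde g\le E\Big[-2\sqrt{\kappa n'}+\frac{S^2}{4\sqrt{\kappa n'}}\Big]+2^{-n}(n\log2+\kappa).\tag{8}
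$$

With $n'\ge n\log2$ and $ES^2\le n$, this is at most $-0.3\sqrt n+0.42\le-0.002\sqrt n$. If $\mu\le10^{-6}$, it follows that $E\tilde g\le-2\sqrt{\kappa n\mu}=-2n\sqrt{\kappa/m}$.

Fewer than $10^6$ values have $\mu>10^{-6}$. For these, we use $\sqrt{n'/n}\ge1-S/n$ and $\sqrt{n/n'}\le1+S/n$. We also have $ES^2\le n(1-\mu)+1$, and $ES^3=O(n^{3/2})$ by the tail bound $P(S\ge t)\le2e^{-t^2/(2n)}$ for sampling without replacement (Hoeffding, 1963). So (8) gives
$$
E\tilde g\le-2\sqrt{\kappa n}\Big(1-\frac{1-\mu}{8\kappa}\Big)+O(1)\le-2n\sqrt{\kappa/m}+O(1).
$$
The last step holds because $\kappa\ge1/4$, so that the bracket is at least $(1+\mu)/2\ge\sqrt\mu$. Summing over all values,
$$
E\tilde G\le\kappa/\delta-2\sqrt{\kappa m}+O(1),\tag{9}
$$
with a universal implied constant.

*Step 3: from $\tilde G$ to $G$.* Let $r$ be the number of instances that do not have the most frequent value.

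If $r<\log_2m$, we bound $G$ directly. We have $\ell\le(1-\delta)u$ and $\delta\le u\le1$. By balance, $\sum_v\max\{0,b_v-a_v\}=\frac12\sum_v|a_v-b_v|\le r$. Hence $G\le-\delta m/2+r\log(1/\delta)<0$ for small $\delta$.

Now let $r\ge\log_2m$. If some $x_v>1-\delta$, all other values have lower probability zero. So $G=\tilde G$ unless some value has $a_v=m/2$. At most two values are frequent enough for this, and each needs at least $r$ given instances to have label $-1$. The exceptional event thus has probability at most $2\cdot2^{-r}\le2/m$. Since $x+\delta\le(1+\delta)u(x)$, we always have $G\le\tilde G+m\delta$. Therefore (9) also holds for $EG$.

Finally, $\sqrt\kappa=\sqrt{\kappa_0}+O(\delta)$. Let $m$ be the least even integer with $\sqrt m\ge\sqrt{\kappa_0}/(2\delta)+K'$, for a sufficiently large constant $K'$. Then every feature has $EG\le0$, and Lemma 4 gives $d<m=\kappa_0/(4\delta^2)+O(1/\delta)$. ∎
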